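# Explicit spectral gap bounds for random walk Metropolis: close coupling and Lipschitz approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two-sided bound of Andrieu, Lee, Power and Wang on the spectral gap of random walk Metropolis for smooth, strongly log-concave targets. It holds in every dimension and for every proposal variance, and it improves the lower bound throughout. The main observation is that close coupling places every bounded function near a Lipschitz function, with the error and the gradient both controlled by the Dirichlet form of the chain. The classical Poincaré inequality then gives the gap. No isoperimetric inequality, conductance bound or auxiliary smoothing kernel is needed.

## 1 Introduction

### 1.1 Results for random walk Metropolis

Consider a probability density $\pi\propto\exp(-U)$ on $\mathbb R^d$, and write $q$ for the density of $\mathcal N(0,\sigma^2I_d)$. The *random walk Metropolis* (RWM) kernel is the $\pi$-reversible Markov kernel

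$$
P(x,A)=\int_A q(y-x)\,\alpha(x,y)\,\mathrm dy+\{1-\alpha(x)\}\,\mathbf 1_A(x),\tag{1}
$$

where

$$
\alpha(x,y):=\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\},\qquad \alpha(x):=\int q(z)\,\alpha(x,x+z)\,\mathrm dz .
$$

For $0<m\leqslant L$, the potential $U$ is *$m$-strongly convex and $L$-smooth* if it is differentiable and

$$
\frac m2|h|^2\leqslant U(x+h)-U(x)-\langle\nabla U(x),h\rangle\leqslant\frac L2|h|^2,\qquad x,h\in\mathbb R^d.\tag{2}
$$

Our aim is an elementary proof of the next statement, whose two halves are Corollary 9 and Theorem 12.

**Theorem 1.** *Suppose that $U$ satisfies (2). For every $d\geqslant1$ and $\sigma>0$, the spectral gap of the RWM kernel obeys*

$$
\frac1{80}\cdot\frac{m\sigma^2}{1+m\sigma^2}\cdot(1+L\sigma^2)^{-d/2}\;\leqslant\;\gamma_P\;\leqslant\;\min\Big\{\frac12L\sigma^2,\ (1+m\sigma^2)^{-d/2}\Big\}.\tag{3}
$$

This contains the main theorem of Andrieu et al. (2024, Theorem 1). For twice continuously differentiable $U$ satisfying (2), they state the same upper bound, together with the lower bound

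$$
\gamma_P\geqslant C\cdot m\sigma^2\cdot\exp(-2Ld\sigma^2),\qquad C=1.972\times10^{-4}.
$$

Since $1+t\leqslant \mathrm e^t$ and $m\leqslant Ld$, the left side of (3) is at least $\frac1{80}m\sigma^2\exp(-\frac32Ld\sigma^2)$. It therefore exceeds their bound by a factor of more than 60, for all values of the parameters.

With $\kappa:=L/m$ and $\sigma^2=\varsigma^2/(Ld)$, (3) gives

$$
\frac{\varsigma^2\exp(-\varsigma^2/2)}{80\,(\kappa d+\varsigma^2)}\leqslant\gamma_P\leqslant\frac{\varsigma^2}{2d},
$$

so the gap has exact order $d^{-1}$ for fixed $\varsigma$ and $\kappa$. The bounds are also informative for large steps: if $m=L$ and $L\sigma^2\geqslant1$, the two sides of (3) differ by a factor of at most 160.

The lower bound comes from a general result, Theorem 6, about kernels with the following property. The terminology is that of Andrieu et al. (2024).

**Definition 2** (Close coupling). Let $\delta>0$ and $\varepsilon\in(0,1]$. We call a Markov kernel $P$ on $\mathbb R^d$ *$(\delta,\varepsilon)$-close coupling* when $\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\leqslant1-\varepsilon$ for all $x,y$ with $|x-y|\leqslant\delta$.

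### 1.2 Roadmap

Section 2 turns close coupling into a pointwise bound on the increments of a function, and turns that bound into a Lipschitz approximation. Applying the Poincaré inequality to the approximation proves Theorem 6.

Section 3 verifies close coupling for RWM by one Gaussian integral, checks that the kernel is positive, and derives the upper bounds from two test functions. Apart from standard analysis, the only result used without proof for Theorem 1 is the Poincaré inequality for strongly log-concave measures, stated as Lemma 8.

### 1.3 Related work

The proof of Andrieu et al. (2024) belongs to the conductance approach of Lovász and Simonovits (1993) and Dwivedi et al. (2019). It transfers the Gaussian isoperimetric inequality to $\pi$ by Caffarelli's contraction theorem, and derives a three-set inequality by a co-area argument. It then combines this with close coupling to bound the conductance, and applies Cheeger's inequality. Here Section 2 and Lemma 8 replace all of these steps.

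We keep three elementary ideas from that paper, and prove what we need of them. They are the monotonicity of $\alpha(x,y)$ in $\pi(x)$ (their Lemma 19), the pairing of the increments $z$ and $-z$ (their Lemma 39), and the test functions for the upper bounds. Their separate results on mixing times and on the preconditioned Crank–Nicolson algorithm are not treated here.

The work closest to ours is Andrieu and Power (2026), which already avoids conductance. They write $f=Sf+(f-Sf)$ for a smoothing Markov kernel $S$ and apply the Poincaré inequality to $Sf$. Our display (7) is the same kind of decomposition. Their method needs a kernel $S$ with a weak derivative given by a score, with uniformly bounded Fisher information, and with a quadratic form dominated by that of $P$. When $\nabla U$ is unbounded, as it always is under (2), such a kernel has to be specially constructed and these properties verified (their Sections 3, 4.3 and 4.4).

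Our simplification is to let the approximation depend *nonlinearly* on $f$. A single formula then serves every close coupling kernel. There is no auxiliary kernel to design, no density to differentiate and no Fisher information to estimate.

Goyal et al. (2025) and Liu and Tong (2026) also combine a Poincaré inequality with close coupling, but do so through conductance. For small $\delta$ this gives a gap of order $\varepsilon^2\delta^4$, whereas Theorem 6 gives $\varepsilon\delta^2$; see Section 3.3.

The tools of Section 2 have antecedents in analysis on metric spaces. Inequality (5) is a fixed-scale version of the pointwise inequality by which Hajłasz (1996) defines Sobolev functions. Tessera (2008) passes from infinitesimal to fixed-scale inequalities by local averaging, under a doubling condition. The formula in Lemma 5 extends the classical cutoff $(1-\operatorname{dist}(x,A)/r)_+$ from sets to functions, and we claim no novelty for it as a device of real analysis.

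### 1.4 Notation

Our conventions are standard and are listed in Appendix A.

## 2 From Poincaré inequalities and close coupling to spectral gaps

In this section $\pi$ is any probability measure on $\mathbb R^d$ with a Lebesgue density, and $P$ is any $\pi$-reversible Markov kernel. Lipschitz functions are then differentiable $\pi$-almost everywhere, by Rademacher's theorem.

**Definition 3** (Poincaré inequality). The measure $\pi$ satisfies a *Poincaré inequality with constant* $\gamma_\pi>0$ if

$$
\gamma_\pi\operatorname{Var}_\pi(g)\leqslant\pi(|\nabla g|^2)\qquad\text{for all bounded Lipschitz }g.\tag{4}
$$

We first express close coupling in terms of functions.

**Lemma 4.** *Let $P$ be $(\delta,\varepsilon)$-close coupling, let $f$ be bounded and measurable, and put*

$$
G(x):=\Big(\frac1\varepsilon\int P(x,\mathrm dz)\,\{f(z)-f(x)\}^2\Big)^{1/2}.
$$

*Then $G$ is bounded, $\|G\|_2^2=2\,\mathcal E(P,f)/\varepsilon$, and*

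$$
|f(x)-f(y)|\leqslant G(x)+G(y)\qquad\text{whenever }|x-y|\leqslant\delta.\tag{5}
$$

*Proof.* The first two claims are immediate from the definitions. If $|x-y|\leqslant\delta$, the measure $P(x,\cdot)\wedge P(y,\cdot)$ has mass at least $\varepsilon$. Its normalization $\nu$ thus satisfies $\varepsilon\nu\leqslant P(x,\cdot)$ and $\varepsilon\nu\leqslant P(y,\cdot)$. By Cauchy–Schwarz, $|\nu(f)-f(x)|\leqslant G(x)$ and $|\nu(f)-f(y)|\leqslant G(y)$, which gives (5). ∎

The next lemma is the key step. It says that $2G/\delta$ acts as a gradient bound for $f$, up to an error of size $G$.

**Lemma 5.** *Let $f$ and $G$ be bounded functions satisfying (5), and let $0<r<\delta$. There is a bounded Lipschitz function $g$ such that $|f-g|\leqslant G$ everywhere, and $|\nabla g|\leqslant2G/r$ wherever $g$ is differentiable.*

*Proof.* Define

$$
M_t(x):=\sup_{|y-x|\leqslant t}\{f(y)-G(y)\},\qquad g(x):=\frac1r\int_0^rM_t(x)\,\mathrm dt .
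$$

The integral exists because $M_t(x)$ is bounded and nondecreasing in $t$. Taking $y=x$ for the lower bound, and using (5) for the upper bound, we have

$$
f(x)-G(x)\leqslant M_t(x)\leqslant f(x)+G(x),\qquad0\leqslant t\leqslant\delta.\tag{6}
$$

In particular $|f-g|\leqslant G$.

Now let $s:=|y-x|\leqslant\delta-r$. Inclusion of balls gives $M_t(y)\leqslant M_{t+s}(x)$, so

$$
g(y)-g(x)\leqslant\frac1r\int_0^r\{M_{t+s}(x)-M_t(x)\}\,\mathrm dt=\frac1r\int_0^s\{M_{t+r}(x)-M_t(x)\}\,\mathrm dt\leqslant\frac{2G(x)}r\,|y-x|.
$$

The two integrals agree because each equals $\big(\int_0^{r+s}-\int_0^r-\int_0^s\big)M_t(x)\,\mathrm dt$. The last inequality follows from (6).

Since $G$ is bounded, exchanging $x$ and $y$ and subdividing line segments shows that $g$ is Lipschitz. If $g$ is differentiable at $x$, letting $y\to x$ along the direction of $\nabla g(x)$ gives $|\nabla g(x)|\leqslant2G(x)/r$. ∎

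**Theorem 6.** *Let $\pi$ satisfy (4), and let $P$ be $\pi$-reversible and $(\delta,\varepsilon)$-close coupling. Then*

$$
\operatorname{Gap}_{\rm R}(P)\geqslant\frac\varepsilon{10}\cdot\frac{\gamma_\pi\delta^2}{1+\gamma_\pi\delta^2}.
$$

*Proof.* Let $f$ be bounded and measurable, let $0<r<\delta$, and take $G$ and $g$ from Lemmas 4 and 5. The triangle inequality and (4) give

$$
\operatorname{Var}_\pi(f)^{1/2}\leqslant\|f-g\|_2+\operatorname{Var}_\pi(g)^{1/2}\leqslant\Big(1+\frac2{r\sqrt{\gamma_\pi}}\Big)\|G\|_2 .\tag{7}
$$

Let $r\uparrow\delta$, square, and use $(1+2t)^2\leqslant5(1+t^2)$ to obtain

$$
\operatorname{Var}_\pi(f)\leqslant\frac{10}\varepsilon\Big(1+\frac1{\gamma_\pi\delta^2}\Big)\,\mathcal E(P,f).
$$

Both sides are continuous on $\mathrm L^2(\pi)$, where bounded functions are dense. The inequality therefore holds for all $f\in\mathrm L^2(\pi)$. ∎

## 3 Spectral gap of RWM

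From now on $P$ is the RWM kernel (1), and $U:\mathbb R^d\to\mathbb R$ is continuous.

### 3.1 Lower bound on the spectral gap

Smoothness enters only through the following bound on second differences:

$$
U(x+z)+U(x-z)-2U(x)\leqslant L|z|^2,\qquad x,z\in\mathbb R^d.\tag{8}
$$

**Theorem 7.** *If $\pi$ satisfies (4) and $U$ satisfies (8), then for every $\sigma>0$,*

$$
\gamma_P\geqslant\frac1{80}\cdot\frac{\gamma_\pi\sigma^2}{1+\gamma_\pi\sigma^2}\cdot(1+L\sigma^2)^{-d/2}.
$$

*Proof.* Lemma 10 below lets us apply Theorem 6 with $\delta=\sigma$ and $\varepsilon=\frac18(1+L\sigma^2)^{-d/2}$. Lemma 11 gives $\gamma_P=\operatorname{Gap}_{\rm R}(P)$. ∎

For strongly convex potentials, (4) is classical.

**Lemma 8** (Brascamp and Lieb, 1976, Theorem 4.1). *If $U$ satisfies (2), then $\pi$ satisfies (4) with $\gamma_\pi=m$.*

The cited theorem gives this for $g\in C^1$ and $U\in C^2$ with $\nabla^2U\succeq mI_d$. The form above follows by convolving $g$ and $U$ with an even mollifier. The mollified potentials are $m$-strongly convex, and they converge uniformly to $U$ by (2). The mollified functions and their gradients converge to $g$ and $\nabla g$ boundedly and almost everywhere.

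**Corollary 9.** *If $U$ satisfies (2), then the lower bound in (3) holds.*

*Proof.* Adding the upper bounds in (2) for $h=z$ and $h=-z$ gives (8). Apply Theorem 7 and Lemma 8. ∎

It remains to prove the two properties of $P$ used in Theorem 7.

**Lemma 10.** *If $U$ satisfies (8), then $P$ is $\big(\sigma,\frac18(1+L\sigma^2)^{-d/2}\big)$-close coupling.*

*Proof.* Let $|x-y|\leqslant\sigma$. Label the points so that $\pi(x)\geqslant\pi(y)$, whence $\alpha(y,\cdot)\geqslant\alpha(x,\cdot)$. Put $v:=y-x$. Since

$$
q(z-v)=q(z)\exp\Big(\frac{\langle z,v\rangle}{\sigma^2}-\frac{|v|^2}{2\sigma^2}\Big),
$$

both $q(z)$ and $q(z-v)$ are bounded below by the even function

$$
k(z):=q(z)\exp\Big(-\frac12-\frac{|\langle z,v\rangle|}{\sigma^2}\Big).
$$

Hence $P(x,\cdot)$ and $P(y,\cdot)$ both dominate the measure whose density at $x+z$ is $k(z)\,\alpha(x,x+z)$. It suffices to bound its mass from below.

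By (8), at least one of the two numbers $U(x\pm z)-U(x)$ is at most $L|z|^2/2$. As $k$ is even,

$$
\int k(z)\,\alpha(x,x+z)\,\mathrm dz=\frac12\int k(z)\{\alpha(x,x+z)+\alpha(x,x-z)\}\,\mathrm dz\geqslant\frac12\int k(z)\,\mathrm e^{-L|z|^2/2}\,\mathrm dz .
$$

The function $q(z)\,\mathrm e^{-L|z|^2/2}$ is $(1+L\sigma^2)^{-d/2}$ times the density of $Z\sim\mathcal N(0,\tau^2I_d)$, where $\tau^2:=\sigma^2/(1+L\sigma^2)$. A standard normal variable has mean absolute value $0.797\ldots$, so $\mathbb E|\langle Z,v\rangle|\leqslant0.8\,\tau|v|\leqslant0.8\,\sigma^2$. By Jensen's inequality, the mass is at least

$$
\frac12(1+L\sigma^2)^{-d/2}\;\mathbb E\exp\Big(-\frac12-\frac{|\langle Z,v\rangle|}{\sigma^2}\Big)\geqslant\frac{\mathrm e^{-1.3}}2\,(1+L\sigma^2)^{-d/2}.
$$

Finally, $\mathrm e^{-1.3}>\frac14$. ∎

The second property is known (Baxendale, 2005, Lemma 3.1), and we include its short proof.

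**Lemma 11.** *The kernel $P$ is positive, and hence $\gamma_P=\operatorname{Gap}_{\rm R}(P)$.*

*Proof.* Let $\tilde q$ be the density of $\mathcal N(0,\frac12\sigma^2I_d)$, so that $q(y-x)=\int\tilde q(x-w)\,\tilde q(y-w)\,\mathrm dw$. By density it suffices to consider bounded $f$. Dropping the nonnegative rejection term,

$$
\begin{aligned}
\langle f,Pf\rangle&\geqslant\iint f(x)f(y)\,q(y-x)\min\{\pi(x),\pi(y)\}\,\mathrm dx\,\mathrm dy\\
&=\int_0^\infty\!\!\int\Big(\int_{\{\pi>t\}}f(x)\,\tilde q(x-w)\,\mathrm dx\Big)^2\mathrm dw\,\mathrm dt\;\geqslant\;0 .
\end{aligned}
$$

Fubini's theorem applies because $\iint q(y-x)\min\{\pi(x),\pi(y)\}\,\mathrm dx\,\mathrm dy\leqslant1$. ∎

### 3.2 Spectral gap upper bounds

**Theorem 12.** *If $U$ satisfies (2), then $\gamma_P\leqslant\min\{\frac12L\sigma^2,(1+m\sigma^2)^{-d/2}\}$.*

*Proof.* We use $\gamma_P\leqslant\mathcal E(P,f)/\operatorname{Var}_\pi(f)$ for two choices of $f$.

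*A coordinate function.* Let $X\sim\pi$ and $b:=\mathbb EX$. Adding the upper bounds in (2) for the moves $x\to b$ and $b\to x$ gives $\langle\nabla U(x)-\nabla U(b),x-b\rangle\leqslant L|x-b|^2$. Under (2), $\pi$ has Gaussian tails and $\nabla U$ is Lipschitz, so we may integrate by parts:

$$
d=\mathbb E\langle\nabla U(X),X-b\rangle=\mathbb E\langle\nabla U(X)-\nabla U(b),X-b\rangle\leqslant L\sum_{i=1}^d\operatorname{Var}(X_i).
$$

Some coordinate $f(x)=x_i$ therefore has $\operatorname{Var}_\pi(f)\geqslant1/L$. Also $\mathcal E(P,f)\leqslant\frac12\int q(z)z_i^2\,\mathrm dz=\frac12\sigma^2$, which proves the first bound.

*A small ball at the mode.* Let $B$ be a ball centred at the minimizer $x_*$ of $U$. Then

$$
\mathcal E(P,\mathbf 1_B)=\int_B\pi(\mathrm dx)\,P(x,B^\complement)\leqslant\pi(B)\sup_{x\in B}\alpha(x),\qquad\operatorname{Var}_\pi(\mathbf 1_B)=\pi(B)\{1-\pi(B)\}.
$$

The function $x\mapsto\alpha(x)$ is continuous by dominated convergence, so shrinking $B$ gives $\gamma_P\leqslant\alpha(x_*)$. Since $\nabla U(x_*)=0$, the lower bound in (2) yields

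$$
\alpha(x_*)\leqslant\int q(z)\,\mathrm e^{-m|z|^2/2}\,\mathrm dz=(1+m\sigma^2)^{-d/2}.
$$

This is the second bound. ∎

The proof of Theorem 1 is now complete.

### 3.3 Discussion of the assumptions

For the lower bound, convexity serves only to supply the Poincaré constant. Theorem 7 applies equally to non-convex potentials satisfying (4) and (8).

The improved dependence on $\sigma$ has two sources. Theorem 6 is linear in $\varepsilon$, whereas Cheeger's inequality leads to $\varepsilon^2$. In addition, the coupling radius in Lemma 10 is $\sigma$ itself, and does not shrink with the acceptance probability.

Theorem 6 asks for no regularity of $P$ beyond close coupling, so existing coupling estimates can be inserted directly. For example, suppose that $U$ is the sum of a function with $L$-Lipschitz gradient and a $K$-Lipschitz function, and that

$$
\sigma\leqslant d^{-1/2}\min\{(2\sqrt L)^{-1},(16K)^{-1}\}.
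$$

Liu and Tong (2026, Lemma 4.1) show that RWM is then $(\delta,\frac14)$-close coupling for every $\delta<\sigma/4$. Under (4) they deduce a lower bound on the gap of order $\sigma^4$, and conjecture in their Remark 4.3 that this exponent is an artifact of the method. Theorem 6 and Lemma 11 confirm this, giving

$$
\gamma_P\geqslant\frac1{40}\cdot\frac{\gamma_\pi\sigma^2}{16+\gamma_\pi\sigma^2}.
$$

## A Notation

- For vectors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. For functions, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are those of $\mathrm L^2(\pi)$.
- The symbol $\pi$ denotes both the target and its density. We write $\nu(f):=\int f\,\mathrm d\nu$ and $\operatorname{Var}_\pi(f):=\|f-\pi(f)\|_2^2$.
- For probability measures $\mu$ and $\nu$, the largest measure below both is $\mu\wedge\nu$, and $\|\mu-\nu\|_{\rm TV}:=\sup_A|\mu(A)-\nu(A)|=1-(\mu\wedge\nu)(\mathbb R^d)$.
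- The Dirichlet form of a $\pi$-reversible kernel is $\mathcal E(P,f):=\langle f,f-Pf\rangle=\frac12\iint\pi(\mathrm dx)P(x,\mathrm dy)\{f(y)-f(x)\}^2$.
- The right spectral gap $\operatorname{Gap}_{\rm R}(P)$ is the infimum of $\mathcal E(P,f)/\operatorname{Var}_\pi(f)$ over non-constant $f\in\mathrm L^2(\pi)$. The spectral gap $\gamma_P$ is one minus the operator norm of $P$ on the mean-zero functions in $\mathrm L^2(\pi)$.
- A reversible kernel is *positive* if $\langle f,Pf\rangle\geqslant0$ on $\mathrm L^2(\pi)$. The two gaps then coincide, by self-adjointness.
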